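# FINITE TERMINATION OF CONJUGATE GRADIENTS OVER AN ARBITRARY FIELD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $F$ be a field, and let $X=F^n$ carry a nondegenerate symmetric bilinear form $(\cdot,\cdot)$. Let $A$ be a nonsingular $n\times n$ matrix such that $(Ax,y)=(x,Ay)$ for all $x,y$. Our subject is the solution, in exact arithmetic, of

$$Ax=b,\qquad b\ne0, \tag{1}$$

by a deterministic method that stores few vectors and uses $A$ only to multiply vectors.

For the Euclidean inner product and positive definite $A$, conjugate gradients [1] solve (1) with at most $n$ multiplications. Luenberger [2] kept this bound for indefinite $A$ by completing each direction with $(p,Ap)=0$ to a hyperbolic pair. His method divides by $(Ap,Ap)$. Thus it still relies on the positivity of the form, as do the later methods of Paige and Saunders [3].

That positivity is often absent. Over a finite field there are nonzero vectors with $(v,v)=0$ as soon as $n\ge3$. Over the reals they appear when a symmetric system $B\xi=b$ is given a symmetric indefinite preconditioner $G$, as is common in constrained minimization [4]. In that case

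$$A=BG,\qquad (x,y)=x'Gy,\qquad \xi=Gx .$$

Write $[\,\cdots]$ for linear span, and put

$$K_j=[b,Ab,\dots,A^{j-1}b],\qquad K=K_n,\qquad d=\dim K,\qquad \rho=\dim(K\cap K^\perp).$$

Since $\dim K^\perp=n-d$, we have

$$d+\rho\le n. \tag{2}$$

Without positivity there are two new difficulties. First, pairs must be replaced by blocks of arbitrary length. Look-ahead methods [5]–[7] cross such a block by storing its vectors or by spending extra multiplications. Second, when $\rho>0$ the last block never closes. This is the incurable breakdown of the look-ahead literature.

One can avoid both difficulties by elimination on the Krylov vectors, but this takes quadratic storage. Wiedemann's deterministic algorithm [8] must either store those vectors or compute them repeatedly. The usual remedy is therefore randomization [8], [9]. With random or generic auxiliary vectors, block Wiedemann methods [10] and IDR methods [11] need only about $(1+\varepsilon)n$ multiplications.

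We give an algorithm that makes no random choice and cannot break down, whatever the field and the form. It has three versions. In the table $s$ is any integer with $1\le s\le n$, and the last column omits $O(1)$ evaluations of the form per multiplication.

| Version | Multiplications, at most | Stored vectors | Other operations |
|---|---|---|---|
| I | $d+\rho\le n$ | $O(\sqrt d)$ | $O(nd^{3/2})$ |
| II | $d+\rho+4\rho/s$ | $O(s^2+\log d)$ | $O(nd)$ |
| III | $(1+2/s)(d+\rho)$ | $O(s^2)$ | $O(nd)$ |

Version I extends Luenberger's bound $n$ to every field and form, at the price of $O(\sqrt n)$ vectors. Version II uses exactly $d$ multiplications and logarithmically many vectors whenever $\rho=0$. Version III achieves $(1+\varepsilon)n$ with a number of vectors depending only on $\varepsilon$. In the Euclidean case each version uses $d$ multiplications and a bounded number of vectors, so the guarantee of [2] is recovered. We know of no earlier deterministic bound of $n$, or of $(1+\varepsilon)n$, with subquadratic storage in this generality.

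Two lower bounds accompany these results. Every deterministic method needs $n$ multiplications in the worst case, or at least $n-1$ if $F$ has two elements. Also, for hyperbolic forms in characteristic other than two, a method that builds its vectors from $b$ by multiplications and linear combinations needs at least $\lfloor\log_4n\rfloor-2$ vectors to finish within $n$ multiplications, even if $\rho=0$.

Several ingredients are borrowed. The outer recurrence is the look-ahead Lanczos recurrence [5]–[7]. Evaluation of a polynomial from stored intermediate results follows Paterson and Stockmeyer [12]. The use of successive coordinates as test functionals is Wiedemann's, and a single frame in Rule II below is a vector form of the Berlekamp–Massey algorithm [13], akin to IDR(1). What we add is a way of making each multiplication serve two purposes. The vectors that search for the end of a block also solve the remaining system if there is no end. If there is one, the vectors that determine the next direction also assemble it.

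**2. The algorithm.** A step of the algorithm starts from a direction $p$ and forms vectors $g(A)p$. Each is stored together with the coefficients of the polynomial $g$ by which it was formed, and with its *companion* $g^\flat(A)p$, where

$$g^\flat(t)=\frac{g(t)-g(0)}{t}.$$

Companions cost no multiplications, because $g\mapsto g^\flat$ is linear and $(tg)^\flat=g$.

An *inner rule* generates vectors $w_j=\varphi_j(A)p$, with $\varphi_j$ monic of degree $j$. It starts from $w_0=p$, spends one multiplication on each further vector, and ends at the first $N$ with $w_N=0$. Two such rules are given below.

Suppose that the vectors $w_c$, $c\in C$, have been saved, and that $0\in C$. Let $c(l)$ be the largest member of $C$ not exceeding $l$, and let $\lambda(l)=l-c(l)$. Every polynomial has a unique expansion

$$g=\sum_{l\le\deg g}\gamma_l\,t^{\lambda(l)}\varphi_{c(l)} .$$

The number $\gamma_l$ is found by back substitution from the coefficients of $g$ of degree at least $l$. If $\lambda(l)\le H$ for all $l\le\deg g$, the recursion

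$$Y_{H+1}=0,\qquad Y_i=AY_{i+1}+\sum_{\lambda(l)=i}\gamma_lw_{c(l)},\qquad i=H,\dots,0, \tag{3}$$

gives $Y_0=g(A)p$ with $H$ multiplications.

The algorithm begins with $x=z=0$ and $r=p=b$, and it stops if $p=0$. Otherwise put $\sigma_i=(p,A^ip)$ and start the inner rule. As each $w_j$, $j\ge1$, is formed, test in turn

$$\sigma_{2j-1}=(w_{j-1},w_j)-\varphi_{j-1}(0)\varphi_j(0)\sigma_0,\qquad
\sigma_{2j}=(w_j,w_j)-\varphi_j(0)^2\sigma_0 .$$

Each formula is valid as long as all earlier $\sigma_i$ with $i\ge1$ vanish.

*Case A: a first nonzero $\sigma_m$, $m\ge1$, is found.* This happens at $j_0=\lceil m/2\rceil$, and the inner rule is then abandoned. Define $q=t^m+q_{m-1}t^{m-1}+\dots+q_0$ by

$$\sigma_{m+i}+q_{m-1}\sigma_{m+i-1}+\dots+q_{m-i}\sigma_m=0,\qquad i=1,\dots,m. \tag{4}$$

Compute $v=q(A)p$ and its companion $y$ as specified at the end of this section. With $\alpha=(r,p)/\sigma_m$, begin the next step from

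$$x^+=x+\alpha y,\qquad r^+=r-\alpha(v-q_0p), \tag{5a}$$

$$p^+=v-\sigma_mz,\qquad z^+=p/\sigma_m. \tag{5b}$$

*Case B: $w_N=0$ and $\sigma_1=\dots=\sigma_{2N}=0$.* Write $\varphi_N=t^kg$ with $g(0)\neq0$. We shall see that $r=\eta p$ for a scalar $\eta$. Evaluate $g^\flat(A)p$ by (3), using the vectors saved by the inner rule, and return

$$x-\frac{\eta}{g(0)}\,g^\flat(A)p. \tag{6}$$

*Rule I.* Put $A_0=A$ and $v_1=p$. Round $k=1,2,\dots$ has two halves.

In the first half, compute $A_{k-1}^iv_k$ for $i=1,\dots,k-1$. If one of these is a linear combination of $v_k,\dots,A_{k-1}^{i-1}v_k$, subtract that combination from it. The result is the final vector $w_N=0$.

Otherwise put $\hat v_k=A_{k-1}^{k-1}v_k$. Choose a linear functional $u_k$ with $u_k(\hat v_k)=1$ and $u_k(A_{k-1}^iv_k)=0$ for $0\le i<k-1$, and define

$$A_kw=A_{k-1}w-u_k(A_{k-1}w)\,\hat v_k .$$

In the second half, compute $A_k^i\hat v_k$ for $i=1,\dots,k$, and let $v_{k+1}=A_k^k\hat v_k$.

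The vectors computed, in order, are $w_1,w_2,\dots$. Applying $A_k$ takes one multiplication by $A$, followed by the subtraction of multiples of $\hat v_1,\dots,\hat v_k$. The saved vectors are the $v_k$ and the $\hat v_k$.

*Rule II.* We refer to the index $j$ as time. The rule keeps a stack of *frames*, initially empty. A frame records:

- a coordinate functional $u$ and the time $a$ at which the frame was opened;
- a monic polynomial $\Omega$, and the number $L=1+\deg\Omega$;
- the time $e$ at which its latest *run* of vectors ended, or is due to end;
- a vector $P$, its *partner*, unless this has been discarded.

A run that starts at time $j$, where $u(w_j)\ne0$, uses throughout the operator

$$Tw=Aw-\frac{u(Aw)}{u(w_j)}\,w_j .$$

For $\chi=t^k+\chi_1t^{k-1}+\dots+\chi_k$, the *Horner vectors* of $\chi(T)Z$ are $Z_i=TZ_{i-1}+\chi_iZ$, $i=1,\dots,k$, where $Z_0=Z$.

At time $j$, if $w_j\neq0$, every frame with $j-e\ge sL$ discards its partner. Then $w_{j+1}$ is produced by the first of the following instructions that applies.

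(a) *Wake.* If $u(w_j)\ne0$ for some frame, take the lowest such frame and delete all frames above it. By Lemma 2 below, $w_j=\psi(A)w_e$ with $\psi$ monic of degree $\mu=j-e\ge1$. Start a new run as follows.

- If the frame has a partner, put $Z=w_j-u(w_j)P/u(P)$. The run consists of the $\mu$ Horner vectors of $\psi(T)Z$.
- If it has none, put $Z=Tw_j$. The run consists of $Z$ followed by the Horner vectors of $(\Omega\psi)(T)Z$, which makes $L+\mu$ vectors.

Set $P=w_j$, replace $\Omega$ by $\Omega\psi$, and set $e$ equal to $j$ plus the length of the run. The first vector of the run is $w_{j+1}$.

(b) *Continue.* If the top frame has an unfinished run, take its next vector.

(c) *Open.* If fewer than $s^2$ frames have partners, choose a coordinate $u$ with $u(w_j)\ne0$. Add a frame with $a=j$, $e=j+1$, $\Omega=1$ and $P=w_j$. Its run is the single vector $Tw_j$.

(d) *Idle.* Put $w_{j+1}=Aw_j$.

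At time $j$ the saved vectors are those whose indices are multiples of $\delta_j$, the least power of two with $j<4s\delta_j$. There are at most $4s$ of them, and none that has been dropped is needed later. For polynomials of degree at most $j$ they allow (3) to be used with

$$H=\delta_j-1\le j/(2s). \tag{7}$$

*The three versions.* Version I uses Rule I, and Version II uses Rule II. Both also save $w_1,w_2,w_4,\dots$, and in Case A they evaluate $q(A)p$ by (3) with

$$C=\{0,j_0\}\cup\{2^i:2^i\le j_0\},\qquad H=m-j_0 . \tag{8}$$

The polynomial $q$ is not known in full when this evaluation begins. Lemma 4 shows that its coefficients become available in time.

Version III uses Rule II without the additional saved vectors. In Case A it continues with $w_{j+1}=Aw_j$ up to $w_m$, still saving the multiples of $\delta_j$. It then finds $q$ and applies (3) with (7).

**3. Proof of convergence.** Storage of $O(S)$ vectors will mean $O(Sn)$ field elements in all, together with $O(n)$ counters of $O(\log n)$ bits. Operations are field operations, tests for zero, and operations on counters. Let $d_p$ be the dimension of $[p,Ap,A^2p,\dots]$. The first three lemmas make no use of the form.

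LEMMA 1. *Rule I ends. Its $N$ multiplications, together with those needed to evaluate one polynomial of degree less than $N$ by (3), number less than $2d_p$. Its first $j$ steps require $O(\sqrt j)$ vectors and $O(nj^{3/2})$ operations.*

*Proof.* Let $M_k$ be the smallest $A_{k-1}$-invariant subspace containing $v_k$, and let $d_k=\dim M_k$. Round $k$ reaches its second half exactly when $d_k\ge k$.

Suppose that it does. Then $A_k$ maps $M_k$ into $M'=M_k\cap\ker u_k$, which has dimension $d_k-1$. The $k-1$ independent vectors $A_{k-1}^iv_k$, $0\le i<k-1$, lie in $M'$. The operator $A_k$ sends each of them to the next, and the last to zero. Hence $A_k^{k-1}M'$ has dimension at most $d_k-k$. This subspace is $A_k$-invariant and contains $v_{k+1}$, so

$$d_{k+1}\le d_k-k .$$

If the rule ends during the second half, the same inequality holds with $v_{k+1}=0$.

It follows that only finitely many rounds, say $h\ge1$, reach their second half. Moreover $d_{h+1}\le h$ and $h(h+1)/2+d_{h+1}\le d_p$. A full round $k$ costs $2k-1$ multiplications, so

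$$N\le h^2+d_{h+1}\le 2d_p-h .$$

Consecutive saved indices differ by at most $h$, and $N$ exceeds the last of them by at most $h$. Thus (3) needs at most $h-1$ multiplications.

By time $j$ at most $\sqrt j+1$ rounds have begun. Round $k$ holds $O(k)$ vectors and functionals and takes $O(k^2n)$ operations, including the elimination that finds $u_k$. ∎

We turn to Rule II. For a given frame let $M=[w_a,Aw_a,\dots]$. For $w\in M$ define the formal series

$$S_w=\sum_{i\ge0}u(A^iw)\,t^{-i-1},$$

which is a rational function. Let $f$ be the monic denominator of $S_{w_a}$ in lowest terms, and put $\nu(w)=fS_w$. Then

$$\nu(Aw)=t\,\nu(w)-u(w)f. \tag{9}$$

Thus $\nu$ maps $M$ linearly into the polynomials of degree less than $\deg f$. It is onto, because $\nu(g(A)w_a)\equiv g\,\nu(w_a)\pmod f$ and $\nu(w_a)$ is prime to $f$. Therefore $\ker\nu$ has codimension $\deg f$ in $M$.

LEMMA 2. *Instruction (a) is well defined, and every frame satisfies $L\le\deg f$ at all times.*

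*Proof.* The functional $u$ vanishes on every vector of its frame's run, and a run is interrupted only if its frame is deleted. So a frame can wake only at a time $j>e$.

The steps from time $e$ until the frame wakes are either idle or belong to frames opened at time $e$ or later. In each of them $w_{\tau+1}$ is obtained by applying $A$ to a member of $w_\tau+[w_e,\dots,w_{\tau-1}]$ and adding a member of $[w_e,\dots,w_\tau]$. By induction, throughout this period,

$$w_\tau=\psi_\tau(A)w_e,\qquad \psi_\tau\text{ monic of degree }\tau-e. \tag{10}$$

This supplies $\psi$. A partner has $u(P)\ne0$ by construction, so the divisions in (a) are permitted.

We claim that $\Omega$ divides $\nu(P)$, where $P$ is the partner most recently assigned, and that $\Omega$ divides $\nu(w_e)$ once the run is complete. Both claims are trivial when the frame is opened. Suppose that it wakes at time $j$. By (10), $u(A^iw_e)=0$ for $i<\mu$, so (9) gives $\nu(w_j)=\psi\,\nu(w_e)$. Hence $\Omega\psi$ divides $\nu(w_j)$, which is the first claim for the new data.

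For $w\in M$ with $u(w)=0$ we now have

$$u(Tw)=0,\qquad \nu(Tw)\equiv t\,\nu(w)\pmod{\Omega\psi}.$$

Since $u(Z)=0$, it follows that $\nu(\chi(T)Z)\equiv\chi\,\nu(Z)\pmod{\Omega\psi}$. If there is a partner, then $\chi=\psi$ and $\Omega$ divides $\nu(Z)$. If there is none, then $\chi=\Omega\psi$. This proves the second claim.

Finally, $\nu(P)$ is a nonzero multiple of $\Omega$ of degree less than $\deg f$. Thus $L\le\deg f$. ∎

LEMMA 3. *Rule II ends, with $N\le(2+2/s)d_p$. Together with the evaluation of one polynomial of degree less than $N$, it uses at most $(2+4/s)d_p$ multiplications. Its first $j$ steps require $O(s^2)$ vectors and $O(nj)$ operations.*

*Proof.* When a frame is opened, $e-a=L=1$. A waking increases $L$ by $\mu$. It increases $e$ by $2\mu$ if there is a partner. Otherwise it increases $e$ by $2\mu$ plus the old value of $L$, and that value is at most $\mu/s$. Hence every frame satisfies

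$$e-a\le(2+1/s)L. \tag{11}$$

Consider the moment when $w_j$ has just been formed. Number the frames then present $1,\dots,h$ from the bottom, and put $a_{h+1}=j$. We have $a_1=0$, since the first frame is never deleted.

The steps taken at times $e_i\le\tau<a_{i+1}$ are idle. Indeed, none of the frames $1,\dots,i$ has woken since $e_i$, so the first frame opened after that is still present. At such a time $\tau$ the stack consisted of the frames $1,\dots,i$, with their present values of $e$ and $L$. At least $s^2$ of them had partners, so $\tau$ belongs to at least $s^2$ of the intervals $e_l\le\tau<e_l+sL_l$. These intervals have total length $s\sum L_l$. The number of such idle steps is therefore at most $\sum L_l/s$. With (11) this gives

$$j\le(2+2/s)\sum_{i=1}^hL_i. \tag{12}$$

The frames on the stack have distinct coordinates, so $h\le n$. Each $L_i$ is at most $n$ by Lemma 2. Thus (12) bounds $j$, and the rule ends.

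Now take $j=N$, and let $i<h$. By (10) and $w_N=0$, the subspace $[w_{e_i},\dots,w_N]$ is $A$-invariant. It contains $w_{a_{i+1}}$, and $u_i$ vanishes on it. Writing $M_i$ and $\nu_i$ for the space and map of frame $i$, we conclude that $M_{i+1}\subset\ker\nu_i$. By Lemma 2,

$$\dim M_{i+1}\le\dim M_i-L_i\quad(i<h),\qquad L_h\le\dim M_h .$$

Hence $\sum L_i\le d_p$, and (12) gives the bound on $N$. By (7), the total with the evaluation is at most

$$(2+2/s)\bigl(1+1/(2s)\bigr)d_p\le(2+4/s)d_p .$$

It remains to count storage and operations. When a frame is opened, fewer than $s^2$ frames below it have partners, and none of the frames below can regain one without deleting it. So there are never more than $s^2$ partners. Only the top frame can have a run in progress.

To obtain $\psi$, let each frame record the polynomials that express its partner, its vector $Z$, and its latest run vector in terms of its own $w_a$. Call the last of these $\theta$. Its degree is the length of the frame's time interval, which extends from $a$ to $\min(e,j)$. The frame's other polynomials, including $\Omega$, have no greater degree. These intervals are disjoint and $j\le4n$, so all the records occupy $O(n)$ field elements.

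At a waking, $\psi$ is the product of the polynomials $\theta$ of the deleted frames and of a power of $t$ for each idle interval. The frame also needs $\theta\psi$ and $\Omega\psi$. Multiplying polynomials that belong to intervals of lengths $k,k'\ge1$ costs $O(kk')$ operations. The intervals then become parts of one frame's interval and are never separated again. Each pair of times is thus charged a bounded amount, and all these products cost $O(j^2)=O(nj)$. The remaining work is $O(n)$ per step. ∎

We next establish the orthogonality relations. Put $\langle x,y\rangle=(x,Ay)$, and call $x$ and $y$ *conjugate* if this number is zero. Since $AK=K$, the radical of $K$ is $K\cap K^\perp$ for both forms.

THEOREM 1. *At the beginning of a step, let $D$ be the sum of the preceding block lengths $m$. Then:*

$$\dim K_D=D,\ \text{ and }\langle\cdot,\cdot\rangle\text{ is nondegenerate on }K_D; \tag{13a}$$

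$$p-A^Db\in K_D,\ \text{ and }p\text{ is conjugate to }K_D; \tag{13b}$$

$$z\in K_D,\qquad\langle z,A^ib\rangle=\begin{cases}0,&0\le i<D-1,\\1,&i=D-1\ge0;\end{cases} \tag{13c}$$

$$x\in K_D,\qquad r=b-Ax\in K_D^\perp. \tag{13d}$$

*If $p=0$, then $D=d$, $\rho=0$ and $r=0$. If Case B occurs, then $D=d-\rho$, $d_p=\rho$, and $r$ is a multiple of $p$.*

*Proof.* The relations hold for $D=0$. Assume them at the beginning of a step. If $A^{l-1}p$ is conjugate to $K_D$, then (13b) and (13c) give

$$\langle A^lp,A^ib\rangle=\langle A^{l-1}p,A^{i+1}b\rangle=\sigma_l\langle z,A^ib\rangle,\qquad 0\le i<D. \tag{14}$$

It also follows from (13b) that

$$A^lp-A^{D+l}b\in K_{D+l}=K_D+[p,\dots,A^{l-1}p]. \tag{15}$$

*Case A.* By repeated use of (14), the subspace $U=[p,\dots,A^{m-1}p]$ is conjugate to $K_D$, and so is $A^mp-\sigma_mz$. The matrix $\langle A^ip,A^lp\rangle=\sigma_{i+l+1}$, $0\le i,l<m$, has $\sigma_m$ on its antidiagonal and zeros above it. It is nonsingular, and (13a) follows for $K_{D+m}=K_D\oplus U$.

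The vector $p^+$ lies in $A^mp-\sigma_mz+U$, so it is conjugate to $K_D$. Equations (4) say that $v$ is conjugate to $U$, and $z\in K_D$ is conjugate to $U$ as well. With (15) this proves (13b). Relation (13c) for $z^+$ follows from (15) and $\langle p,A^lp\rangle=\sigma_{l+1}$.

Since $Ay=v-q_0p$, we have $r^+=b-Ax^+$. Since $y\in U$, we have $x^+\in K_{D+m}$ and $r^+\in K_D^\perp$. Next, $(Ay,p)=\sigma_m$, so $(r^+,p)=0$ by the choice of $\alpha$. For $1\le i<m$,

$$(Ay,A^ip)=\langle v,A^{i-1}p\rangle-q_0\sigma_i=0 .$$

For the same $i$, the number $(r,A^ip)=\langle r,A^{i-1}p\rangle$ is a multiple of $\sigma_i=0$, because $r\in K_D+[p]$. This proves (13d).

*Case B.* The equation $\varphi_N(A)p=0$ gives a linear recurrence of order $N$ for the $\sigma_i$. Hence $\sigma_i=0$ for all $i\ge1$. By (14), the subspace $R=[p,Ap,\dots]$ is conjugate both to itself and to $K_D$. By (15) and (13a), $K=K_D\oplus R$ and $R$ is the radical of $K$. So $d_p=\rho$ and $D=d-\rho$.

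Write $r=w+\eta p$ with $w\in K_D$. Both $r$ and $p$ are orthogonal to $K_D$ and to $R$. Thus $w\in K\cap K^\perp=R$, which forces $w=0$.

Finally, if $p=0$, then $K=K_D$ by (15). Hence $\rho=0$ by (13a), and $r\in K\cap K^\perp$ is zero. ∎

LEMMA 4. *In Versions I and II, a step in Case A can be carried out with exactly $m$ multiplications. Apart from the inner rule it needs $O(1+\log m)$ vectors and $O(nm)$ operations. In Version III it needs at most $m+m/(2s)$ multiplications and, apart from the inner rule, $O(s)$ vectors and $O(nm)$ operations.*

*Proof.* Let $\Lambda$ be the linear functional on polynomials with $\Lambda(t^i)=\sigma_i$. Then $(g(A)p,h(A)p)=\Lambda(gh)$. If $gh$ is monic of degree $k$ and $\sigma_0,\dots,\sigma_{k-1}$ are known, one evaluation of the form therefore yields $\sigma_k$.

For the set (8) we have

$$\lambda(l)\le l/2,\qquad 0\le l\le m. \tag{16}$$

For $l<j_0$ this comes from the powers of two, and for $l\ge j_0$ it comes from $j_0\ge m/2$. In particular $\lambda(l)\le\lfloor m/2\rfloor=H$. Since $\lambda(m)=H$ and $\gamma_m=1$, the polynomial of $Y_i$ is monic of degree $m-i$.

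We show by descending induction that $\sigma_0,\dots,\sigma_{2(m-i)}$ are available when the sum in (3) is to be added to form $Y_i$. For $i=H$ they come from $w_0,\dots,w_{j_0}$. For $i<H$ the two new numbers come from

$$(Y_{i+1},AY_{i+1})\quad\text{and}\quad(AY_{i+1},AY_{i+1}).$$

By (4), the available numbers determine $q_l$, and hence $\gamma_l$, for every $l\ge2i$. By (16), these include all the $\gamma_l$ with $\lambda(l)=i$. Thus $Y_i$ can be formed. The step uses $j_0+H=m$ multiplications.

Solving (4) and finding the $\gamma_l$ take $O(m^2)$ operations. The sums in (3) contain $m+1$ terms altogether and take $O(nm)$.

To extract the $\sigma_k$ at the same cost, let $\tilde\Lambda$ be $\Lambda$ with all values not yet found replaced by zero. For each saved polynomial $g=\varphi_c$, and for the current polynomial in (3), keep the table $\tilde\Lambda(t^kg)$, $0\le k\le2m$. From the table of $g$, any required $\tilde\Lambda(gh)$ is obtained in $O(m)$ operations. Multiplication by $t$ shifts a table, and linear combinations act entry by entry. A newly found $\sigma_k$ changes at most $1+\deg g$ entries. Since $\sum_{c\in C}(1+c)=O(m)$, the tables are built and maintained in $O(m^2)$ operations. Also $m\le n$ by (13a).

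In Version III the vectors $w_0,\dots,w_m$ yield $\sigma_0,\dots,\sigma_{2m}$ in the same way, with a single table. By (7), the evaluation then costs at most $m/(2s)$ further multiplications. ∎

THEOREM 2. *Let $F$ be any field, let $(\cdot,\cdot)$ be a nondegenerate symmetric bilinear form on $F^n$, and let $A$ be nonsingular and self-adjoint. Let $1\le s\le n$. In exact arithmetic each version of the algorithm of § 2 returns the solution of (1), and evaluates the form $O(1)$ times per multiplication.*

(i) *Version I uses at most $d+\rho\le n$ multiplications, $O(\sqrt d)$ vectors and $O(nd^{3/2})$ other operations.*

(ii) *Version II uses at most $d+\rho+4\rho/s$ multiplications, $O(s^2+\log d)$ vectors and $O(nd)$ other operations.*

(iii) *Version III uses at most $(1+2/s)(d+\rho)\le(1+2/s)n$ multiplications, $O(s^2)$ vectors and $O(nd)$ other operations.*

*The implied constants are absolute. If $\rho=0$, Versions I and II use exactly $d$ multiplications. If $(w,w)\ne0$ for every $w\neq0$, all three versions use exactly $d$ multiplications and $O(1)$ vectors.*

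*Proof.* By Lemmas 1 and 3, every step falls into Case A or Case B. Case A increases $D$, which cannot exceed $d$. So the algorithm reaches either $p=0$ or Case B. In the first event $r=0$ by Theorem 1. In the second, $g(A)p=0$ because $A$ is nonsingular. Hence $Ag^\flat(A)p=-g(0)p$, and since $r=\eta p$, the vector (6) solves (1).

By Theorem 1 the block lengths add up to $d-\rho$. By Lemma 4 these blocks cost exactly $d-\rho$ multiplications in Versions I and II, and at most $(1+1/(2s))(d-\rho)$ in Version III. Case B occurs only if $\rho>0$, and then $d_p=\rho$. It costs at most $2\rho$ under Rule I and at most $(2+4/s)\rho$ under Rule II. Addition and (2) give the three multiplication counts. The bounds on storage and operations follow from the same lemmas, since $m\le d$ and, in Case B, $N\le4\rho$.

Under the last hypothesis $\sigma_2=(Ap,Ap)\neq0$ whenever $p\ne0$. Every step is then in Case A with $m\le2$ and $j_0=1$. It holds a bounded number of vectors, and $\delta_m=1$ in Version III. ∎

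In the Euclidean case the steps with $m=1$ and $m=2$ correspond to Luenberger's ordinary and hyperbolic steps.

**4. Lower bounds.** The first bound is an elementary adversary argument. It places no restriction on storage.

THEOREM 3. *Fix the form and $b\ne0$. A deterministic method that has access to $A$ only through multiplications, and solves (1) for every nonsingular self-adjoint $A$, needs at least $n$ multiplications in the worst case if $|F|>2$. It needs at least $n-1$ if $|F|=2$.*

*Proof.* Use the form to regard $A$ as an arbitrary symmetric isomorphism $X\to X^*$, and $b$ as a member of $X^*$. If $|F|>2$ and $n=1$, the solution depends on $A$, so one multiplication is needed. The same is true if $|F|=2$ and $n=2$: take $b$ as the first coordinate, and compare the identity with the matrix that exchanges the coordinates.

For larger $n$, we may suppose that the method begins by multiplying a vector $v\neq0$. At least two functionals take the value $1$ at $v$, and at most one of them is a multiple of $b$. Choose $u\notin[b]$ with $u(v)=1$. Consider the nonsingular symmetric maps

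$$A=u\otimes u+\bar A,$$

where $\bar A$ ranges over the nondegenerate symmetric forms on $X/[v]$. All of them give $Av=u$, and each later multiplication can be simulated by one with $\bar A$.

If $Ax=b$, then $u(x)=b(v)$, and the class of $x$ solves $\bar A\bar x=b-b(v)u$. The right side is a fixed nonzero functional on $X/[v]$. We obtain a method in dimension $n-1$ with one multiplication fewer, and the result follows by induction. ∎

For the second bound, a *recurrence method with $J$ registers* is a deterministic method that holds $J$ vectors, initially $b$ and zeros. It may overwrite a register by a linear combination of the registers, or by $A$ times a register. It must end with the solution in a register. Its decisions and coefficients may depend in any way on all the vectors that have ever appeared. The algorithm of § 2 is of this kind.

THEOREM 4. *Let $\operatorname{char}F\ne2$, let $n$ be even, and let $X$ be an orthogonal sum of hyperbolic planes. If a recurrence method with $J$ registers solves every system (1) having $\rho=0$ within $n$ multiplications, then*

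$$J\ge\lfloor\log_4n\rfloor-2 .$$

*Proof.* We use Witt's theorem [14]: in characteristic other than two, an isometry between two subspaces of a nondegenerate symmetric space extends to an isometry of the whole space.

Let $q$ be monic of degree $n$ with $q(0)\ne0$. On $F[t]/(q)$ define $(g,h)$ to be the coefficient of $t^{n-1}$ in $gh\bmod q$. This form is nondegenerate and vanishes on $[1,\dots,t^{n/2-1}]$, so the space is isometric to $X$. Any isometry carries multiplication by $t$, and the vector $1$, to an instance $(A,b)$ with $d=n$ and $\rho=0$.

The number $(b,A^ib)$ is the coefficient of $t^{-i-1}$ in $1/q$. Hence, for $j=n-\Delta$ with $\Delta\ge1$, the Gram matrix of $b,\dots,A^jb$ depends only on the coefficients of $q$ of degree at least $2\Delta-1$. By Witt's theorem we may alter the lower coefficients, keeping $q(0)\ne0$, and obtain an instance with the same vectors $b,\dots,A^jb$.

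Attach to each register the polynomial by which it was formed from $b$. The method cannot distinguish the two instances just described until some polynomial has degree greater than $j$. Taking $\Delta=1$ shows that degree $n$ must be reached, since a change of $q(0)$ changes the solution $-q^\flat(A)b/q(0)$. Only $n$ multiplications are allowed, so multiplication $j+1$ must act on a polynomial of degree exactly $j$.

Let $S_j$ be the span of $1$ and of the register polynomials just before multiplication $j+1$. Its members have degree at most $j$. Put

$$E_j(k)=S_j+tS_j+\dots+t^kS_j .$$

We have $S_{j+1}\subset S_j+[tv]$ for some $v\in S_j$ of degree $j$. If a polynomial of degree at most $j$ is written as $\sum_{i\le k}t^i(h_i+c_itv)$ with $h_i\in S_j$, then $c_k=0$ by comparison of the highest terms. Therefore

$$\pi\in E_{j+1}(k)\ \text{ and }\ \deg\pi\le j\quad\Longrightarrow\quad\pi\in E_j(k). \tag{17}$$

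Fix an instance with $q=t^n+1$. Let $2\le\Delta\le n/4$ and $j=n-\Delta$. The output polynomial $y$ lies in $E_j(\Delta)$, and $1-ty$ is a nonzero multiple of $q$ of degree at most $n+1$. So $\ell q\in E_j(\Delta+1)$ for some nonzero $\ell$ of degree at most one.

There is an instance with polynomial $\hat q=q+t^{2\Delta-2}$ that has the same $S_j$. For it we obtain likewise $\hat\ell\hat q\in E_j(\Delta+1)$. Consequently $\pi=\ell\hat\ell(\hat q-q)$ lies in $E_j(\Delta+2)$. Repeated use of (17) gives

$$\pi\in E_{n/2}(\Delta+2),\qquad 2\Delta-2\le\deg\pi\le2\Delta .$$

Apply this with $\Delta_k=4^k$ for $1\le k\le\lfloor\log_4n\rfloor-1$. Let $\mathbf f$ be a column of $J+1$ polynomials spanning $S_{n/2}$. We obtain $\pi_k=\mathbf g_k\mathbf f$, where $\mathbf g_k$ is a row of polynomials of degree at most $\Delta_k+2$.

We claim that these rows are independent over $F(t)$. Otherwise let $\mathbf g_k$ be the first that depends on its predecessors. Then $k\geq2$, since $\pi_1\ne0$. Cramer's rule gives polynomials $a\neq0$ and $a_i$ with

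$$a\,\mathbf g_k=\sum_{i<k}a_i\mathbf g_i,\qquad \deg a_i\le\sum_{l\le k,\ l\ne i}(\Delta_l+2).$$

Multiplying by $\mathbf f$ and comparing degrees, we find

$$2\Delta_k-2\le\Delta_k+2+2\sum_{l<k}\Delta_l=\Delta_k+2+\tfrac23(\Delta_k-4).$$

This says $\Delta_k\le4$, which is false. Hence the number of rows is at most $J+1$. ∎

Thus, among recurrence methods that finish within $n$ multiplications when $\rho=0$, the storage of Version II with $s=1$ has the best possible order in the worst case. In particular, no recurrence method can keep both the $n$ multiplications and the bounded storage of [2] for all forms.

**5. Computational remarks.** A small example, worked by hand, shows both cases. Let $F$ be the real field, and take

$$(x,y)=x_1y_1+x_2y_2-x_3y_3,\qquad A=\operatorname{diag}(1,2,2),\qquad b=(1,1,1)'.$$

In the first step $\sigma_1=\sigma_2=1$, so $m=1$ and $q=t-1$. It produces

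$$x=(1,1,1)',\qquad r=(0,-1,-1)',\qquad p=(0,1,1)'.$$

Now $(p,A^ip)=0$ for every $i$, so neither a hyperbolic step nor any longer look-ahead is possible. Either inner rule gives $w_1=Ap-2p=0$, and (6) returns the solution $(1,\tfrac12,\tfrac12)'$. Here $d=2$ and $\rho=1$.

All tests for zero in this paper are exact. This is the natural setting over a finite field, but we make no claim about floating-point stability and report no machine experiments. One question about exact arithmetic also remains open. When $\rho>0$, our guarantee of at most $n$ multiplications uses $O(\sqrt n)$ vectors, whereas the lower bound of Theorem 4 is logarithmic. We do not know whether $O(\log n)$ vectors always suffice.

REFERENCES

[1] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[2] D. G. LUENBERGER, *Hyperbolic pairs in the method of conjugate gradients*, SIAM J. Appl. Math., 17 (1969), pp. 1263–1267.

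[3] C. C. PAIGE AND M. A. SAUNDERS, *Solution of sparse indefinite systems of linear equations*, SIAM J. Numer. Anal., 12 (1975), pp. 617–629.

[4] M. ROZLOŽNÍK AND V. SIMONCINI, *Krylov subspace methods for saddle point problems with indefinite preconditioning*, SIAM J. Matrix Anal. Appl., 24 (2002), pp. 368–391.

[5] B. N. PARLETT, D. R. TAYLOR AND Z. A. LIU, *A look-ahead Lanczos algorithm for unsymmetric matrices*, Math. Comp., 44 (1985), pp. 105–124.

[6] C. BREZINSKI, M. REDIVO ZAGLIA AND H. SADOK, *New look-ahead Lanczos-type algorithms for linear systems*, Numer. Math., 83 (1999), pp. 53–85.

[7] J. TEITELBAUM, *Euclid's algorithm and the Lanczos method over finite fields*, Math. Comp., 67 (1998), pp. 1665–1678.

[8] D. H. WIEDEMANN, *Solving sparse linear equations over finite fields*, IEEE Trans. Inform. Theory, 32 (1986), pp. 54–62.

[9] W. EBERLY AND E. KALTOFEN, *On randomized Lanczos algorithms*, Proc. ISSAC '97, ACM, New York, 1997, pp. 176–183.

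[10] E. KALTOFEN, *Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems*, Math. Comp., 64 (1995), pp. 777–806.

[11] P. SONNEVELD AND M. B. VAN GIJZEN, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008), pp. 1035–1062.

[12] M. S. PATERSON AND L. J. STOCKMEYER, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973), pp. 60–66.

[13] J. L. MASSEY, *Shift-register synthesis and BCH decoding*, IEEE Trans. Inform. Theory, 15 (1969), pp. 122–127.

[14] S. LANG, *Algebra*, Addison-Wesley, Reading, Massachusetts, 1965.
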